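\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\indi}[1]{\mathds{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\pin}{\ell_{\mathrm{pin}}}

\title{Minimax Rates for Online Quantile Omniprediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online quantile omnipredictor combines $B$ base forecasters into ordered forecasts at $N$ quantile levels that compete with the best base forecaster under many proper losses at once. For data on a grid of size $m$, Kim, Gibbs, Mahoney, and Tibshirani achieve error $4\sqrt{\log(mNB)/T}$ after $T$ steps. We lower the constant $4$ to the optimal value $1/\sqrt2$. We then show that the minimax rate, for levels bounded away from $0$ and $1$, is $\sqrt{\log(mKB)/T}$, where $K$ is the largest number of levels in an interval of length $T^{-1/2}$. Our main algorithm is deterministic, needs no grid, and is polynomially faster on losses that spread their weight over the levels. With equally spaced levels and fixed $B$, its error over all averages of Lipschitz proper losses is $O((NT)^{-1/2}+T^{-2/3})$, which decreases with $N$. It is simultaneously minimax optimal, up to universal constants, over a scale of loss classes ranging from these losses to sharp thresholds. With a continuum of levels, it outputs densities that also have constant regret under the CRPS and the log-loss.
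\end{abstract}

\section{Introduction}

A probabilistic forecast is usually read by many users, whose decision problems correspond to different proper losses \cite{GR07,EGJK16}. Omniprediction \cite{GKRSW22} asks for one forecast that competes with a benchmark class under all of these losses. For binary outcomes, there is now an extensive theory in both the online and offline settings \cite{GJRR24,OKK25,GT25}. General methods for multiclass outcomes have rates that worsen quickly with the number of classes \cite{HTY26}.

Kim, Gibbs, Mahoney, and Tibshirani \cite{KGMT26} showed that quantile forecasts avoid this deterioration. Suppose that the outcomes and $B$ base forecasts at $N$ levels lie in $\{0,1/m,\dots,1\}$. Their main theorem gives randomized, ordered quantile forecasts whose error over bounded proper losses is at most
\begin{equation}\label{eq:old}
4\sqrt{\log(mNB)/T}
\end{equation}
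at the best learning rate. They give no lower bound. Their guarantee requires a grid, weakens as levels are added, and is the same for the average pinball loss as for a single sharp threshold. They leave losses on the full predictive distribution, and the log-loss in particular, to future work.

The other closely related work is that of Liu, Luo, and Ratliff \cite{LLR26}, which concerns binary outcomes. They prove that, without a grid, no algorithm has vanishing error over all bounded proper losses. For all mixable proper losses they obtain error $\tilde O((\log B/T)^{2/3})$, with a lower bound of $\Omega(T^{-2/3})$. They combine this with the constant regret that Chernov and Vovk \cite{CV09} obtained for finitely many mixable losses. For real outcomes, constant regret under the continuous ranked probability score (CRPS) alone is due to V'yugin and Trunov \cite{VT19}.

In this paper we improve \eqref{eq:old} and determine how far it can be improved. On the grid, we obtain the optimal leading constant and the optimal dependence on $m$, $B$, and the levels. Without a grid, we give one deterministic algorithm that adapts to how concentrated each loss is, and we prove matching lower bounds. The gain comes from the fact that, at a given threshold, only the levels close to the forecast probability of that threshold are hard to predict. At the other levels, a base forecaster that disagrees with us pays a penalty in expectation. We keep the two-player scheme of \cite{LNPR22} and a continuous version of the prediction step of \cite{KGMT26}, but replace Hedge by potentials that charge only for the hard levels. The use of this penalty to cancel second-order terms appears for binary outcomes in \cite{LLR26}; see also \cite{Oko26}.

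Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:limits} discusses what remains open. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem statement}

Let $\nu$ be the uniform distribution on levels $0<\tau_1<\dots<\tau_N<1$. We also allow $N=\infty$, in which case $\nu$ is uniform on $(0,1)$ and $1/N=0$. The levels are \emph{equally spaced} if $\tau_n=n/(N+1)$ or $N=\infty$. A forecast is a non-decreasing map $\tau\mapsto q_\tau$ from the levels to $[0,1]$, so quantiles never cross. For finite $N$ we write $q_n=q_{\tau_n}$.

At each time $t\in[T]$, we observe base forecasts $f_b(t)=(f_b^\tau(t))_\tau$ for $b\in[B]$, where $B\ge2$. We then issue $q(t)$ and observe $Y_t\in[0,1]$. The omniprediction error over a class $\cl$ is
\[
\Err(\cl)=\sup_{\ell\in\cl,\,b\in[B]}\frac1T\sum_{t=1}^T\big[\E\,\ell(q(t),Y_t)-\ell(f_b(t),Y_t)\big],
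\]
where the expectation is over any randomization in $q(t)$. We write $\Err(\ell)$ for a single loss. Our upper bounds hold for every data sequence. The minimax error $\Err^*(\cl)$ is the infimum, over randomized algorithms, of the supremum of $\Err(\cl)$ over data sequences. We write $\Err^*_m(\cl)$ when outcomes and base forecasts are restricted to the grid $\{0,1/m,\dots,1\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise, and $\log_+x=\log\max\{x,1\}$.

\subsection{Existing characterizations of proper losses}

The elementary loss at level $\tau$ and threshold $\theta$ is
\[
\ell_{\tau,\theta}(q,y)=(\indi{y\le\theta}-\tau)(\indi{\theta<q_\tau}-\indi{\theta<y}).
\]
For finite $N$, the losses $\ell=\sum_n\int_{[0,1)}\ell_{\tau_n,\theta}\,dH_n(\theta)$ with non-negative measures $H_n$ are proper, and under regularity conditions there are no others \cite{EGJK16,FZ16}. As in \cite{KGMT26}, let $\cl_1$ be the set of such losses with $\|\ell\|_\infty\le1$. Their total mass satisfies $\sum_nH_n([0,1))=\ell(\mathbf 0,1)+\ell(\mathbf 1,0)\le2$. When $q$ and $y$ lie on the grid, $\ell_{\tau,\theta}(q,y)$ is constant in $\theta$ on each cell $[(i-1)/m,i/m)$. Let $\theta_i$ be the midpoint of this cell. If the data and our forecasts all lie on the grid, it follows that
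\begin{equation}\label{eq:reduce}
\Err(\cl_1)\le2\max_{n,i}\Err(\ell_{\tau_n,\theta_i})_+.
\end{equation}

Without a grid, we describe a loss by the density of its mixing measure. Let $\pi$ be the product of $\nu$ and Lebesgue measure on $[0,1)$. For $h\ge0$ and $\kappa\ge1$, define
\[
\ell_h=\int\ell_{\tau,\theta}\,h(\tau,\theta)\,d\pi,\qquad
\ch_\kappa=\Big\{\ell_h:\ 0\le h\le\kappa,\ \int h\,d\pi\le1\Big\}.
\]
The choice $h\equiv1$ gives the average pinball loss $\pin$, which is half the CRPS when $N=\infty$. For finite $N$, the class $\ch_1$ consists of the losses
\[
\frac1N\sum_{n=1}^N(\indi{y<q_n}-\tau_n)(g_n(q_n)-g_n(y))
\]
with each $g_n$ non-decreasing and $1$-Lipschitz. Larger $\kappa$ allows more concentrated losses, and $\kappa=mN$ allows all the weight to sit on one level and one grid cell.

\section{Main theoretical results}\label{sec:main}

\subsection{Discretized data}

Our first result has the same hypotheses as \eqref{eq:old} and improves it by a factor of $4\sqrt2$ for all values of the parameters.

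\begin{theorem}\label{thm:sharp}
Suppose $N<\infty$ and the data lie on the grid. There is a randomized algorithm, which solves one separable convex isotonic program per step, such that
\[
\Err(\cl_1)\le\sqrt{\frac{\log(mNB)}{2T}}.
\]
For any fixed $m$ and any fixed levels that include $1/2$, no smaller constant is valid for all $B$ and $T$.
\end{theorem}

The algorithm, given in Appendix~\ref{pf:sharp}, chooses a distribution function and reports its quantiles at randomly shifted levels. Perturbing one forecast so that every threshold is hedged is an idea used for U-calibration in \cite{KLST23}.

\subsection{Algorithm}

We now drop the grid. The levels enter our bounds through their concentration function
\[
\omega(\eta)=\sup_u\nu([u,u+\eta]).
\]
For equally spaced levels, $\omega(\eta)\le2\eta+1/N$. Throughout, let $\gamma=\sqrt{(\log B)/T}$. When $N=\infty$, each base forecaster may also supply a probability density $p_{t,b}:[0,1]\to[0,\infty)$. If it does not, we set $p_{t,b}\equiv1$.

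\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is deterministic, and its forecasts are ordered. For any levels and any data in $[0,1]$, it satisfies all of the following.
\begin{enumerate}
\item[(i)] For every $h\ge0$ with $\int h\,d\pi\le1$,
\[
\Err(\ell_h)\lesssim\sqrt{\frac{\log B+\int h\log_+\!\big(\omega(T^{-1/2})\,h\big)\,d\pi}{T}}.
\]
\item[(ii)] For every $\kappa\ge1$ and $\eta\ge2\gamma$, \ $\Err(\ch_\kappa)\lesssim\dfrac1{\eta T}+\kappa\,\eta\,\omega(\eta)$.
\item[(iii)] $\Err(\pin)\lesssim\gamma\,\omega(\gamma)$.
\item[(iv)] If $N=\infty$, then $q(t)$ is the quantile function of a density $p_t$, and for every $b\in[B]$,
\[
\sum_{t=1}^T\log\frac{p_{t,b}(Y_t)}{p_t(Y_t)}\le\log(2B+2).
\]
\end{enumerate}
\end{theorem}

For $N=\infty$, one sequence of densities thus has cumulative regret $O(\log B)$ under both the log-loss and the CRPS, while also satisfying (i) and (ii).

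\paragraph{The prediction step.}
Given forecasts $q$ and $f_b$ and an outcome $y$, define the following functions of $(\tau,\theta)$:
\begin{equation}\label{eq:ra}
I_b=\indi{\theta<f_b^\tau},\qquad
r_b=(\indi{y\le\theta}-\tau)(\indi{\theta<q_\tau}-I_b),\qquad
a_b=|\indi{\theta<q_\tau}-I_b|.
\end{equation}
Here $r_b=\ell_{\tau,\theta}(q,y)-\ell_{\tau,\theta}(f_b,y)$ is the excess loss, $a_b$ indicates disagreement, and $|r_b|\le a_b$. For $F:[0,1]\to[0,1]$, let $d_F(\tau,\theta)=|F(\theta)-\tau|$.

\begin{lemma}\label{lem:step}
Fix base forecasts and bounded measurable weights $w_b(\tau,\theta)\ge0$.
\begin{enumerate}
\item[(a)] If $N<\infty$, there are an ordered forecast $q$, with values between $\min_{n,b}f_b^{\tau_n}$ and $\max_{n,b}f_b^{\tau_n}$, and a non-decreasing $F:[0,1]\to[0,1]$ such that
\[
\sum_b\int w_b\,(r_b+a_bd_F)\,d\pi\le0\quad\text{for all }y\in[0,1].
\]
\item[(b)] If $N=\infty$ and $\bar p:[0,1]\to(0,\infty)$ is integrable with $\inf\bar p>0$, there is a density $p:[0,1]\to(0,\infty)$, with distribution function $F$ and quantile function $q$, such that
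\[
\sum_b\int w_b\,(r_b+a_bd_F)\,d\pi+\frac{\bar p(y)}{p(y)}=\int_0^1\bar p\quad\text{for all }y\in[0,1].
\]
\end{enumerate}
\end{lemma}

The construction in (a) is the continuous analogue of the minimax solution in \cite{KGMT26}. Their error bound uses only that the value of the game is non-positive. We identify that value as a penalty for disagreement, given by the term $a_bd_F$. Part (b) is a fixed-point argument in the spirit of defensive forecasting \cite{CV09,CKZV10}.

\paragraph{The weights.}
Let $\phi_0,\phi_1,\phi_2:\R\to\R$ vanish at zero and have derivatives
\[
\phi_0'(x)=1,\qquad\phi_1'(x)=\min\{x_+,1\}^3,\qquad\phi_2'(x)=\phi_1'(x)\,e^{(x-1)_+}.
\]
For a scale $\eta\in(0,1]$, set $\lambda=\eta/32$. For a bounded function $R(\tau,\theta)$, define
\[
\Phi_j(R)=\frac1{\omega(\eta)}\int\phi_j(\lambda R)\,d\pi,\qquad
\Psi_{0,\eta}=e^{\Phi_0},\quad\Psi_{1,\eta}=e^{\Phi_1},\quad\Psi_{2,\eta}=1+\Phi_2.
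\]
The gradients of these potentials are the bounded non-negative functions
\[
\nabla\Psi_{j,\eta}(R)=\Psi_{j,\eta}(R)\,\frac{\lambda\phi_j'(\lambda R)}{\omega(\eta)}\quad(j=0,1),\qquad
\nabla\Psi_{2,\eta}(R)=\frac{\lambda\phi_2'(\lambda R)}{\omega(\eta)}.
\]
Dividing by $\omega(\eta)$ is what produces the faster rates. The next lemma shows that the disagreement penalty pays for this division.

\begin{lemma}\label{lem:potential}
Let $R,r,a,F$ be measurable, with $R$ bounded, $|r|\le a$, $a\in\{0,1\}$, and $0\le F\le1$. For every $\eta\in(0,1]$ and $j\in\{0,1,2\}$,
\[
\Psi_{j,\eta}(R+r)\le e^{\eta^2}\Psi_{j,\eta}(R)+\int\nabla\Psi_{j,\eta}(R)\,(r+a\,d_F)\,d\pi.
\]
\end{lemma}

\begin{algorithm}[htbp]
\caption{Quantile omniprediction without a grid}\label{alg:main}
\begin{algorithmic}[1]
\State Let $\eta_k=2^k/\sqrt T$ and $\mu_k=2^{-k}/(6B)$ for the integers $k\ge0$ with $\eta_k\le1$.
\State Set $R_{0,b}\equiv0$ for $b\in[B]$. If $N=\infty$, set $Q_{0,b}=1/(B+1)$ for $0\le b\le B$, and let $p_{t,0}\equiv1$.
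\For{$t=1,\dots,T$}
\State Set $w_{t,b}=\sum_k\sum_{j=0}^2\mu_ke^{-\eta_k^2t}\,\nabla\Psi_{j,\eta_k}(R_{t-1,b})$ for $b\in[B]$.
\State Output $q(t)$ from Lemma~\ref{lem:step}. If $N=\infty$, use $\bar p=\sum_{b=0}^BQ_{t-1,b}\,p_{t,b}$ and call the density $p_t$.
\State Observe $Y_t$ and set $R_{t,b}=R_{t-1,b}+r_b$, with $r_b$ as in \eqref{eq:ra}.
\State If $N=\infty$, set $Q_{t,b}=Q_{t-1,b}\,p_{t,b}(Y_t)/p_t(Y_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

For finite $N$, each $R_{t,b}(\tau_n,\cdot)$ is a step function with at most $3t$ jumps. The proof of Lemma~\ref{lem:step}(a) only minimizes and inverts piecewise linear functions with these breakpoints, so each step takes a number of operations polynomial in $T$, $N$, and $B$. Outcomes on the whole real line can be handled by an increasing bijection onto $(0,1)$, which maps elementary losses to elementary losses.

\subsection{Comparison with the minimax error}

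Our last result shows that these guarantees are optimal in every parameter.

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(a)] Let $N<\infty$, and let $K$ be the largest number of levels in a closed interval of length $T^{-1/2}$. For data on the grid, Algorithm~\ref{alg:main} followed by randomized rounding achieves
\[
\Err(\cl_1)\lesssim\min\Big\{1,\sqrt{\frac{\log(mKB)}T}\Big\}.
\]
If the levels lie in $[\alpha,1-\alpha]$, then $\Err^*_m(\cl_1)$ is at least this quantity times a positive constant depending only on $\alpha$.
\item[(b)] Let the levels be equally spaced, with $1\le N\le\infty$. Set $M=\min\{N,\sqrt T\}$ and
\[
\varepsilon_0=\frac1N\sqrt{\frac{\log B}T}+\frac{\log B}T.
\]
Then $\Err^*(\pin)\asymp\min\{1,\varepsilon_0\}$, and for every $\kappa\ge1$,
\begin{equation}\label{eq:rate}
\Err^*(\ch_\kappa)\asymp\min\bigg\{1,\ \sqrt{\frac{\log B+\log(1+\kappa/M)}T},\ \sqrt{\frac\kappa{NT}}+\Big(\frac\kappa{T^2}\Big)^{1/3}+\kappa\,\varepsilon_0\bigg\}.
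\end{equation}
Algorithm~\ref{alg:main} attains all of these rates simultaneously.
\end{enumerate}
\end{theorem}

By part (a), the term $\log m$ in \eqref{eq:old} is necessary even with one level and two base forecasters. The term $\log N$ disappears once the gaps between levels exceed $T^{-1/2}$. Part (b) exhibits a transition at $\kappa\asymp M$. Above it, the error is at least of order $T^{-1/2}$ and depends logarithmically on $\kappa$. Below it, for fixed $B$, the error is smaller than $T^{-1/2}$ by a power of $M/\kappa$. In particular, the error over $\ch_1$ is of order $(NT)^{-1/2}+T^{-2/3}$, so adding levels makes omniprediction easier until $N\asymp T^{1/3}$.

Two of the three constructions behind the lower bounds adapt those of \cite{LLR26}. Their phases with distinct Bernoulli means become our Construction~2, which also tracks $N$ and $\kappa$. Their pair of binary searches becomes our Construction~3, where each search step is stretched over a block of rounds to give the rate $\sqrt{(\log m)/T}$.

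\section{Limitations and future work}\label{sec:limits}

As in \cite{KGMT26}, the horizon $T$ is assumed known. The constants in Theorem~\ref{thm:main} are not optimized, and we have not tested the algorithms on data. For short horizons, Theorem~\ref{thm:sharp} may well give the better bound. When $N=\infty$, the forecast is defined through a fixed point, and we make no claim about its running time. The lower bound in Theorem~\ref{thm:minimax}(a) does not track levels that approach $0$ or $1$, where smaller variance should permit smaller error. Finally, our guarantees for full distributions cover the log-loss and mixtures of elementary losses, not arbitrary proper scoring rules.

\appendix
\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

Let $\eta=\sqrt{32\log(mNB)/T}$. Given $0\le F_1\le\dots\le F_m\le1$, draw $\zeta$ uniformly from $[-\eta/8,\eta/8]$ and output
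\[
q_n=\frac1m\#\{i:F_i<\tau_n+\zeta\}.
\]
This forecast is ordered and lies on the grid. The event $\theta_i<q_n$ has probability $s_n(F_i)$, where $s_n(u)$ is the projection of $\frac12+4(\tau_n-u)/\eta$ onto $[0,1]$. Write $z_i=\indi{Y_t\le\theta_i}$ and $I_{inb}=\indi{\theta_i<f_b^{\tau_n}(t)}$. The expected excess of $\ell_{\tau_n,\theta_i}$ over forecaster $b$ is then $(z_i-\tau_n)(s_n(F_i)-I_{inb})$.

Let $R_{inb}$ be the sum of these excesses before time $t$, and define
\[
E_i(u,z)=\sum_{n,b}\exp\big(\eta R_{inb}+\eta(z-\tau_n)(s_n(u)-I_{inb})\big),\qquad G_i(u)=E_i(u,1)-E_i(u,0).
\]
Each $G_i$ is continuous and non-increasing. The algorithm chooses $F$ to maximize the concave function $\sum_i\int_0^{F_i}G_i(u)\,du$ over ordered vectors in $[0,1]^m$. Since $(z_i)$ is such a vector, first-order optimality gives $\sum_iG_i(F_i)(z_i-F_i)\le0$. Equivalently,
\begin{equation}\label{eq:defensive}
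\sum_iE_i(F_i,z_i)\le\sum_i\E_{Z\sim\mathrm{Ber}(F_i)}E_i(F_i,Z).
\end{equation}

For $s=s_n(u)$ and $I\in\{0,1\}$, we have $(u-\tau_n)(s-I)\le\frac\eta4(\frac12-s)(s-I)$. Indeed, equality holds if $0<s<1$. If $s=1$, then $u-\tau_n\le-\eta/8$ and $s-I\ge0$, and the case $s=0$ is symmetric. Hoeffding's lemma now gives
\[
\log\E_{Z\sim\mathrm{Ber}(u)}e^{\eta(Z-\tau_n)(s-I)}
\le\frac{\eta^2}4\Big(\frac12-s\Big)(s-I)+\frac{\eta^2}8(s-I)^2
=\frac{\eta^2}8s(1-s)\le\frac{\eta^2}{32}.
\]
By \eqref{eq:defensive}, the sum $\sum_{i,n,b}e^{\eta R_{inb}}$ grows by a factor of at most $e^{\eta^2/32}$ per step. After $T$ steps,
\[
\max_{i,n,b}R_{inb}\le\frac{\log(mNB)}\eta+\frac{\eta T}{32}=\sqrt{\frac{T\log(mNB)}8},
\]
and \eqref{eq:reduce} proves the upper bound.

Optimality follows from the classical lower bound for expert advice \cite[Section~3.7]{CL06}. Let the outcomes and the base forecasts, taken constant across levels, be independent fair bits. The loss $2\ell_{1/2,\theta_1}\in\cl_1$ is the zero-one loss of the prediction $\indi{\theta_1<q_{1/2}}$. Any algorithm has expected total loss $T/2$, while the base forecasters have independent $\mathrm{Bin}(T,1/2)$ losses. The expected minimum of these is $T/2-(1+o(1))\sqrt{(T/2)\log B}$ as $T\to\infty$ and then $B\to\infty$. Since $\log(mNB)/\log B\to1$, the constant cannot be reduced. \qed

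\subsection{Proof of Lemma~\ref{lem:step}}

\paragraph{Part (a).}
Let $[f_-,f_+]$ be the smallest interval containing all base forecasts. If $q$ takes values in this interval, then $r_b=a_b=0$ for $\theta$ outside it. Projecting $y$ onto the interval does not change $\indi{y\le\theta}$ for almost every $\theta$ inside it. We may therefore restrict both $\theta$ and $y$ to $[f_-,f_+]$.

Set $W_n=\sum_bw_b(\tau_n,\cdot)$ and $U_n=\sum_bw_b(\tau_n,\cdot)I_b(\tau_n,\cdot)$, so that $0\le U_n\le W_n$. For $0\le n\le N$ and $x\in[f_-,f_+]$, let
\[
V_n(x)=\sum_{s\le n}\int_x^{f_+}U_s+\sum_{s>n}\int_{f_-}^x(W_s-U_s).
\]
Let $V_n^*$ be its minimum and $\xi_n$ its smallest minimizer. Note that $V_0^*=V_N^*=0$. The function
\[
D_n(x):=V_{n-1}(x)-V_n(x)=\int_{f_-}^xW_n-\int_{f_-}^{f_+}U_n
\]
is continuous and non-decreasing. For $x<\xi_{n-1}$, it follows that $V_n(x)>V_{n-1}^*-D_n(\xi_{n-1})=V_n(\xi_{n-1})$. Hence $\xi_{n-1}\le\xi_n$. Also, by minimality, $D_n(\xi_{n-1})\le V_{n-1}^*-V_n^*\le D_n(\xi_n)$. We can thus choose
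\[
q_n\in[\xi_{n-1},\xi_n]\quad\text{with}\quad D_n(q_n)=V_{n-1}^*-V_n^*,
\]
and this forecast is ordered.

Fix $y$ and let $k=\#\{n:q_n\le y\}$. The integral $\int_y^{f_+}(W_n\indi{\theta<q_n}-U_n)\,d\theta$ equals $-\int_y^{f_+}U_n$ for $n\le k$. It equals $D_n(q_n)-\int_{f_-}^y(W_n-U_n)$ for $n>k$. These terms sum to $V_k^*-V_k(y)\le0$, and so
\begin{equation}\label{eq:value}
N\sum_b\int w_br_b\,d\pi\le-\sum_{n=1}^N\tau_nD_n(q_n)=-\sum_{n=1}^{N-1}(\tau_{n+1}-\tau_n)V_n(\xi_n).
\end{equation}
Define $F(\theta)=\tau_1+\sum_{n=1}^{N-1}(\tau_{n+1}-\tau_n)\indi{\xi_n\le\theta}$. Since the $\xi_n$ are ordered, exchanging sums gives
\begin{equation}\label{eq:penalty}
\sum_{n=1}^{N-1}(\tau_{n+1}-\tau_n)V_n(\xi_n)=\sum_{s=1}^N\int_{f_-}^{f_+}\big[U_s(F-\tau_s)_++(W_s-U_s)(\tau_s-F)_+\big].
\end{equation}
If $F(\theta)>\tau_s$, then $\theta\ge\xi_s\ge q_s$, so $\sum_bw_ba_b=U_s$ at $(\tau_s,\theta)$. If $F(\theta)<\tau_s$, then $\theta<\xi_{s-1}\le q_s$, so $\sum_bw_ba_b=W_s-U_s$ there. Thus \eqref{eq:penalty} equals $N\sum_b\int w_ba_bd_F\,d\pi$, and \eqref{eq:value} is the claim.

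\paragraph{Part (b).}
If $q$ is the inverse of a continuous, strictly increasing distribution function $F$, then $\indi{\theta<q_\tau}=\indi{F(\theta)<\tau}$. Hence
\[
r_b+a_bd_F=(\indi{y\le\theta}-F(\theta))(\indi{F(\theta)<\tau}-I_b).
\]
Let $G(\theta,u)=\sum_b\int_0^1w_b\,(\indi{u<\tau}-I_b)\,d\tau$ and $A_F(y)=\int_y^1G(\theta,F(\theta))\,d\theta$. The identity to be proved becomes
\begin{equation}\label{eq:fixed}
A_F(y)+\frac{\bar p(y)}{p(y)}=\int_0^1G(\theta,F(\theta))F(\theta)\,d\theta+\int_0^1\bar p.
\end{equation}

Set $C_w=1+\sup\sum_bw_b$. Then $|G|\le C_w$, and $G$ is $C_w$-Lipschitz in $u$. Choose $\delta>0$ such that $(\inf\bar p)\int_0^{1/2}(\delta+C_wx)^{-1}dx\ge1$. For any continuous $F:[0,1]\to[0,1]$, the function $s\mapsto\int_0^1\bar p/(s-A_F)$ is continuous and strictly decreasing to zero on $(\max A_F,\infty)$. It is at least $1$ at $s=\max A_F+\delta$, because $A_F$ is $C_w$-Lipschitz. There is therefore a unique $s_F\ge\max A_F+\delta$ for which
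\[
p_F=\frac{\bar p}{s_F-A_F}
\]
is a density. By monotonicity, $|s_F-s_{F'}|\le\|A_F-A_{F'}\|_\infty\le C_w\|F-F'\|_\infty$.

It follows that the map from $F$ to the distribution function of $p_F$ is continuous in the supremum norm. Its values lie in the set of distribution functions with density at most $\bar p/\delta$. This set is nonempty, convex, closed, and equicontinuous, hence compact. Schauder's theorem gives a fixed point $F$. For $p=p_F$, the left side of \eqref{eq:fixed} equals $s_F$ for every $y$. Integrating it against $p$ and using Fubini's theorem shows that $s_F$ equals the right side. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Write $\omega=\omega(\eta)$ and $\rho=d_F/\eta$. An interval of length $s\eta$ has $\nu$-mass at most $(s+1)\omega$. In particular, $\omega\ge\eta/2$ and $\pi(\rho\le s)\le(2s+1)\omega$. We use two consequences of the latter bound. First,
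\begin{equation}\label{eq:tail}
\int\min\{1,\rho^{-2}\}\,d\pi\le\omega\int_0^1(2u^{-1/2}+1)\,du=5\omega.
\end{equation}
Second, for a function $0\le g\le1$, set $A=\omega^{-1}\int g\,d\pi$ and $D=\omega^{-1}\int g\rho\,d\pi$. Then
\[
D=\frac1\omega\int_0^\infty\!\!\int g\,\indi{\rho>s}\,d\pi\,ds\ge\int_0^\infty(A-1-2s)_+\,ds=\frac{(A-1)_+^2}4.
\]
Together with $\rho\le1/\eta$ and $\eta=32\lambda$, this gives
\begin{equation}\label{eq:AD}
A^2\le2+8D,\qquad D\le\frac2{\eta^2},\qquad\frac\lambda\omega\int g\,d_F\,d\pi=32\lambda^2D.
\end{equation}

Let $v=\min\{(\lambda R)_+,1\}$ and $X=(\lambda/\omega)\int\phi_j'(\lambda R)\,r\,d\pi$. We take $g=av^3$ when $j\in\{1,2\}$, and $g=a$ when $j=0$.

\paragraph{Case $j=1$.}
Within distance $\lambda$ of $\lambda R$, we have $\phi_1''\le3(v+\lambda)^2\le6(v^2+\lambda^2)$ almost everywhere. Thus
\begin{equation}\label{eq:taylor}
\phi_1(\lambda R+\lambda r)-\phi_1(\lambda R)\le\lambda v^3r+3\lambda^2a(v^2+\lambda^2).
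\end{equation}
Considering $v\rho\ge1$ and $v\rho<1$ separately shows that $v^2\le v^3\rho+\min\{1,\rho^{-2}\}$. By \eqref{eq:tail} and $\lambda^2\le\omega$,
\begin{equation}\label{eq:curv}
\frac1\omega\int a(v^2+\lambda^2)\,d\pi\le D+6.
\end{equation}
Hence $\Phi_1(R+r)-\Phi_1(R)\le X+Z$, where $Z=3\lambda^2(D+6)$. We have $|X|\le\lambda A\le\lambda/\omega\le1/16$ and $0\le Z\le24/1024$. Using $e^x\le1+x+x^2$ for $x\le1$, and then \eqref{eq:AD},
\[
e^{X+Z}\le1+X+2X^2+2Z\le1+X+\lambda^2(22D+40)\le e^{\eta^2}+X+\frac\lambda\omega\int g\,d_F\,d\pi.
\]
Multiplying by $\Psi_{1,\eta}(R)$ proves the claim, since $g=a\phi_1'(\lambda R)$.

\paragraph{Case $j=0$.}
Here $\Phi_0(R+r)-\Phi_0(R)=X$ and $|X|\le\lambda A$. The last display applies with $g=a$ and $Z=0$.

\paragraph{Case $j=2$.}
The difference $\phi_2-\phi_1$ is continuously differentiable, with second derivative $e^{x-1}\indi{x>1}$ almost everywhere. On $[x-\lambda,x+\lambda]$, this second derivative vanishes unless $x>1-\lambda$. In that case it is at most $e^\lambda(1-\lambda)^{-3}\phi_2'(x)\le2\phi_2'(x)$. Moreover, $\phi_2'(\lambda R)\le\phi_2(\lambda R)+v^2$, because $\phi_2\ge0$ and $\phi_2(x)=e^{x-1}-3/4$ for $x\ge1$. The Taylor remainder of $\phi_2-\phi_1$ is therefore at most $\lambda^2(\phi_2(\lambda R)+av^2)$. Combining this with \eqref{eq:taylor} and \eqref{eq:curv},
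\[
\Psi_{2,\eta}(R+r)-\Psi_{2,\eta}(R)\le X+\lambda^2\Phi_2(R)+4\lambda^2(D+6)\le X+24\lambda^2\Psi_{2,\eta}(R)+\frac\lambda\omega\int g\,d_F\,d\pi.
\]
The claim follows from $g\le a\phi_2'(\lambda R)$ and $1+24\lambda^2\le e^{\eta^2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Define
\[
\Sigma_t=\sum_{b=1}^B\sum_k\sum_{j=0}^2\mu_ke^{-\eta_k^2t}\,\Psi_{j,\eta_k}(R_{t,b})+\sum_{b=0}^BQ_{t,b},
\]
omitting the last sum when $N<\infty$. Since $\Psi_{j,\eta}(0)=1$, we have $\Sigma_0\le2$. By Lemma~\ref{lem:potential}, the triple sum increases at time $t$ by at most $\sum_b\int w_{t,b}(r_b+a_bd_F)\,d\pi$, where $F$ is the function from Lemma~\ref{lem:step}. When $N=\infty$, the last sum increases by $\bar p(Y_t)/p_t(Y_t)-\int\bar p$. Lemma~\ref{lem:step} thus gives $\Sigma_t\le\Sigma_{t-1}$ in both cases, so $\Sigma_T\le2$.

All terms of $\Sigma_T$ are non-negative, and $Q_{T,b}\le2$ is exactly (iv). For the other parts, fix $b$ and $k$, and write $R=R_{T,b}$, $\eta=\eta_k$, and $\omega=\omega(\eta)$. Since $\eta^2T=4^k$,
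\[
\log\Psi_{j,\eta}(R)\le\eta^2T+\log(12B)+k\log2\le\Lambda:=4\eta^2T+\log B.
\]
The cumulative excess of $\ell_h$ over forecaster $b$ is $\int hR\,d\pi$. We claim that, whenever $\int h\,d\pi\le1$,
\begin{align}
\lambda\int R\,d\pi&\le\omega\Lambda,\label{eq:b0}\\
\lambda\int hR\,d\pi&\le1+\kappa\,\omega\Lambda\qquad\text{if }h\le\kappa,\label{eq:b1}\\
\lambda\int hR\,d\pi&\le2+\Lambda+\int h\log_+(\omega h)\,d\pi.\label{eq:b2}
\end{align}
Inequality \eqref{eq:b0} is the bound for $j=0$. Inequality \eqref{eq:b1} follows from the bound for $j=1$, because $x\le1+\phi_1(x)$ and $\phi_1\ge0$. For \eqref{eq:b2}, we use
\[
ux\le u(1+\log_+u)+\phi_2(x)\qquad(u\ge0,\ x\in\R).
\]
This is immediate for $x\le1$, and for $x>1$ it follows from $\sup_{s\ge0}(us-e^s+1)\le u\log_+u$. Take $u=\omega e^\Lambda h$ and $x=\lambda R$, integrate, and divide by $\omega e^\Lambda$. Since $\Phi_2(R)\le e^\Lambda$, we obtain \eqref{eq:b2}.

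Any $\eta\in[T^{-1/2},1]$ has a scale $\eta_k\in(\eta/2,\eta]$, and the right sides above are non-decreasing in $\eta$. The three inequalities therefore hold for all such $\eta$ up to a factor of $2$. They also hold for $\eta>1$, since then $\omega=1$ and $R\le T$. If $\eta\ge2\gamma$, then $\eta\ge T^{-1/2}$ and $\Lambda\le5\eta^2T$. Thus \eqref{eq:b1} gives (ii), and \eqref{eq:b0} with $\eta=2\gamma$ gives (iii). For (i), let
\[
\Delta=1+\log B+\int h\log_+(\omega(T^{-1/2})h)\,d\pi,
\]
which we may assume finite, and take $\eta=\sqrt{\Delta/T}$. Then $\omega(\eta)\le(1+\sqrt\Delta)\,\omega(T^{-1/2})$, so the right side of \eqref{eq:b2} is $O(\Delta)$. This gives $\int hR\,d\pi\lesssim\sqrt{\Delta T}$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: upper bounds}

All losses considered take values in $[0,1]$, so the error is at most $1$.

For (a), draw $\zeta$ uniformly from $[0,1)$ and report the ordered forecast $\tilde q_n=\lfloor mq_n+\zeta\rfloor/m$, while updating the algorithm with $q$. The probability that $\theta_i<\tilde q_n$ is the average of $\indi{\theta<q_n}$ over the $i$th cell. The functions $I_b$ and $\indi{Y_t\le\theta}$ are constant in $\theta$ on that cell. Hence the expected excess loss of $\tilde q$ under $\ell_{\tau_n,\theta_i}$ equals the excess loss of $q$ under $\ell_h$, where $h$ equals $mN$ on $\{\tau_n\}\times[(i-1)/m,i/m)$ and vanishes elsewhere. Since $\omega(T^{-1/2})=K/N$, the integral in Theorem~\ref{thm:main}(i) equals $\log(mK)$. Now apply \eqref{eq:reduce}.

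For (b), recall that $\omega(\eta)\le2\eta+1/N$. Theorem~\ref{thm:main}(iii) gives the bound for $\pin$. Part (i), with $\omega(T^{-1/2})\le3/M$, gives the second expression in \eqref{eq:rate}. For the third, let
\[
\eta_*=\min\big\{\sqrt{N/(\kappa T)},\,(\kappa T)^{-1/3}\big\},
\]
so that $\kappa\eta_*\omega(\eta_*)\le3/(\eta_*T)$. Part (ii) with $\eta=\max\{\eta_*,2\gamma\}$ gives $\Err(\ch_\kappa)\lesssim1/(\eta_*T)+\kappa\varepsilon_0$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: lower bounds}

Fix an algorithm. We draw the data at random, independently of the algorithm's randomness, and bound the expectation of $\Err$ from below. The loss and the comparator may be selected after the data are drawn. In part (a), constants may depend on $\alpha$. In part (b) we set $\alpha=1/4$, and note that there is always a level in $[1/4,3/4]$.

Each construction uses $J\le T$ blocks of length $L=\lfloor T/J\rfloor$. In any leftover rounds, the outcome and all base forecasts are $0$, so the excess loss is non-negative. Unused base forecasters duplicate the first one. Within block $j$, the outcomes are independent and lie in $\{0,1\}$, and $z_t=\indi{Y_t=0}$ has mean $u_j$, where $u_j\in[\alpha,1-\alpha]$ is a level. Different blocks are independent. Let $Z_j$ be the sum of $z_t-u_j$ over block $j$. The inequality $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}$ gives
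\[
\E(Z_j)_+=\E(Z_j)_-\ge c_0\sqrt L
\]
for some $c_0=c_0(\alpha)\in(0,1/4]$. Set $\delta=c_0/(4\sqrt L)$ and $S_j=[u_j-\delta,u_j+\delta]$. In part (b), $\nu(S_j)\ge\max\{1/N,\delta\}$.

Let $x_t(\tau,\theta)$ be the probability, over the algorithm's randomness, that $\theta<q_\tau(t)$. In each construction, $x_t$ is a function of $z_1,\dots,z_{t-1}$. The excess elementary loss at time $t$ is $(z_t-\tau)(x_t-I_{t,b})$, where $I_{t,b}=\indi{\theta<f_b^\tau(t)}$.

In the first two constructions, every base forecast in block $j$ is $0$ at levels below $S_j$ and $1$ at levels above $S_j$. On $S_j$ it takes a single value, $0$ or $1$, throughout the block. This has two consequences.
\begin{enumerate}
\item[(F1)] If $\tau\notin S_j$, the excess loss in block $j$ does not depend on $b$. Its expectation is non-negative, since $(u_j-\tau)(x_t-I_{t,b})\ge0$.
\item[(F2)] If $\tau\in S_j$, compare with a forecaster whose value on $S_j$ is $\indi{Z_j<0}$. Since $\E[(z_t-u_j)x_t]=0$, the expected excess in block $j$ is at least $\E(Z_j)_--\delta L\ge c_0\sqrt L/2$.
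\end{enumerate}

\paragraph{Construction 1: many base forecasters.}
Take $J=\min\{T,\lfloor\log_2B\rfloor\}$, and use the same level $u$ and window $S$ in every block. Let the base forecasters realize all $2^J$ patterns of values on $S$, and compare with the pattern $(\indi{Z_j<0})_j$. By (F1) and (F2), the expected average excess is non-negative outside $S$. On $S$ it is at least of order $J\sqrt L/T\asymp\min\{1,\gamma\}$. An elementary loss at level $u$ gives
\begin{equation}\label{eq:l0}
\Err_m^*(\cl_1)\gtrsim\min\{1,\gamma\}.
\end{equation}
In part (b), $\nu(S)\gtrsim1/N+\min\{1,\gamma\}$. Taking $h\equiv1$ and $h=\min\{\kappa,1/\nu(S)\}\indi{\tau\in S}$, respectively, gives
\begin{equation}\label{eq:l1}
\Err^*(\pin)\gtrsim\min\{1,\varepsilon_0\},\qquad\Err^*(\ch_\kappa)\gtrsim\min\{1,\gamma,\kappa\varepsilon_0\}.
\end{equation}

\paragraph{Construction 2: many windows.}
In part (b), suppose $\kappa\le M$. Let
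\[
J_0=\min\{N/\kappa,(T/\kappa^2)^{1/3}\}\ge1,\qquad J=\lceil J_0/8\rceil\le J_0.
\]
We choose levels $u_1,\dots,u_J\in[1/4,3/4]$ at mutual distance at least $1/(4J)$. This is trivial if $J=1$. Otherwise $J\le N/4$, so we may split $[1/4,3/4]$ into $2J$ equal intervals and take a level from every other one. Since $L\ge J^2$, we have $\delta\le1/(16J)$, and the windows $S_j$ are disjoint. Their union $S$ satisfies
\[
\nu(S)\gtrsim\max\{J_0/N,\,J_0^{3/2}/\sqrt T\}=1/\kappa.
\]
Hence $h=\min\{\kappa,1/\nu(S)\}\indi{\tau\in S}$ has $\int h\,d\pi\asymp1$.

In block $j$, let forecaster $1$ predict $0$ on $S_j$ and let forecaster $2$ predict $1$ there. Let $h_2$ be the restriction of $h$ to the windows with $Z_j<0$, and let $h_1=h-h_2$. Both define losses in $\ch_\kappa$. Add the cumulative excess of $\ell_{h_1}$ over forecaster $1$ to that of $\ell_{h_2}$ over forecaster $2$. Since $h_1+h_2=h$ is not random, (F1) and (F2) show that this sum has expectation at least of order $\sqrt L$. Therefore
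\begin{equation}\label{eq:l2}
\Err^*(\ch_\kappa)\gtrsim\frac1{\sqrt{J_0T}}\asymp\sqrt{\frac\kappa{NT}}+\Big(\frac\kappa{T^2}\Big)^{1/3}\qquad(\kappa\le M).
\end{equation}

\paragraph{Construction 3: two binary searches.}
Fix a level $u\in[\alpha,1-\alpha]$, and let $S=\{\tau:|\tau-u|\le c_0/(4\sqrt T)\}$. Consider probability measures $H_1,\dots,H_n$ on pairs $(\tau,\theta)$ with $\tau$ a level in $S$ and $\theta\in[0,1)$. Call them a \emph{chain} if
\begin{itemize}
\item for every forecast $q$, the sequence $k\mapsto H_k\{\theta<q_\tau\}$ is non-increasing, and
\item for every $i\in[n]$, some allowed base forecast makes this sequence equal to $\indi{k\le i}$. We say that this forecast cuts after $i$.
\end{itemize}
We claim that if $n\ge4$, the minimax error over the losses $\int\ell_{\tau,\theta}\,dH_k$, $k\in[n]$, is at least of order
\begin{equation}\label{eq:l3}
\min\{1,\sqrt{(\log n)/T}\}.
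\end{equation}

Take $J=\min\{T,\lfloor\log_2n\rfloor-1\}$ and $u_j=u$ for all $j$. Label the first $2^{J+1}$ measures by $\{1,2\}\times\{0,1\}^J$ in lexicographic order. Let $\sigma_j=\indi{Z_j>0}$ and $\sigma=(\sigma_1,\dots,\sigma_J)$. In block $j$, forecaster $b\in\{1,2\}$ cuts after $(b,\sigma_1,\dots,\sigma_{j-1},0,1,\dots,1)$. It follows that $\int I_{t,b}\,dH_{(b,\sigma)}=1-\sigma_j$ in that block.

Write $x_t(k)=\int x_t\,dH_k$, which lies in $[0,1]$ and is non-increasing in $k$. Compare with forecaster $b$ under the loss indexed by $(b,\sigma)$, and sum over $b\in\{1,2\}$. The excess at a time $t$ in block $j$ is at least
\[
(z_t-u)\Gamma_t-2\delta,\qquad\text{where }\Gamma_t=x_t(1,\sigma)+x_t(2,\sigma)-2+2\sigma_j.
\]
Fix all outcomes except $z_t$. This fixes the function $x_t$ and every bit of $\sigma$ except $\sigma_j$. Raising $z_t$ from $0$ to $1$ either leaves $\sigma$ unchanged, or changes it from some $\sigma'$ to $\sigma''$ by raising bit $j$. In the latter case,
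\[
x_t(1,\sigma'')\ge x_t(2,\sigma'),\qquad x_t(2,\sigma'')\ge x_t(1,\sigma')-1,
\]
so $\Gamma_t$ increases by at least $1$. In both cases $\Gamma_t-\sigma_j$ is non-decreasing in $z_t$. Hence $\E[(z_t-u)\Gamma_t]\ge\E[(z_t-u)\sigma_j]$. Block $j$ thus contributes at least $\E(Z_j)_+-2\delta L\ge c_0\sqrt L/2$. Summing over blocks and dividing by $2T$ proves \eqref{eq:l3}.

\paragraph{Conclusion of part (a).}
The point masses at $(u,\theta_1),\dots,(u,\theta_m)$ form a chain of length $m$. By the pigeonhole principle, we can also choose $u$ so that $S$ contains $n\gtrsim K$ levels. The point masses at $(\tau,\theta_1)$, with these levels listed in decreasing order, form a chain because forecasts are ordered. In both chains, the cutting forecasts can be taken on the grid. Combining \eqref{eq:l3} for the two chains with \eqref{eq:l0} proves (a). If a chain has length below $4$, the corresponding term $\log m$ or $\log K$ is $O(\log B)$ and is already covered by \eqref{eq:l0}.

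\paragraph{Conclusion of part (b).}
The bound for $\pin$ is in \eqref{eq:l1}. For $\ch_\kappa$, first suppose that $\kappa\le M$. The second expression in \eqref{eq:rate} is then of order $\gamma$, so \eqref{eq:l1} and \eqref{eq:l2} together give the claim.

Now suppose that $\kappa>M$. Then $\kappa\varepsilon_0\gtrsim\gamma$, so \eqref{eq:l1} gives a lower bound of order $\min\{1,\gamma\}$. Take $S$ as in Construction~3, so that $\nu(S)\gtrsim1/M$, and let $n=\lceil4\kappa/M\rceil$. Conditioning $\pi$ on $S\times[(k-1)/n,k/n)$ for $k\in[n]$ gives a chain, with constant forecasts as cuts. Its densities are at most $n/\nu(S)\lesssim\kappa$, so its losses belong to $\ch_\kappa$ after division by a universal constant. Now \eqref{eq:l3} gives a lower bound of order $\min\{1,\sqrt{\log(1+\kappa/M)/T}\}$. Up to a constant, the larger of these two lower bounds is at least the minimum of the first two expressions in \eqref{eq:rate}. \qed

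\end{document}
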